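\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathrm{E}}

\begin{document}

\begin{center}
{\Large\bf The Importance of Doing No Harm: Finite-Sample Efficiency
Guarantees for Modulated Conformal Prediction Bands}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}
Conformal Prediction provides distribution-free prediction bands for functional
data, and a modulation function lets their width vary over the domain.
Diquigiovanni, Fontana and Vantini showed that a suitable modulation is
asymptotically no less efficient than constant width. At any given sample size,
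however, it can be arbitrarily worse. We replace their asymptotic guarantee with
one that holds on every sample. With $l$ calibration curves and significance
level $\alpha$, whenever $(l+1)\alpha$ is not an integer we construct a
closed-form randomized band that is valid under exchangeability, never has larger
area than the constant-width band, and equals the modulated band as soon as the
latter leads by an explicit number of ranks. Its switching probabilities are the
largest that any procedure with the first two properties can guarantee. The
condition on $(l+1)\alpha$ is necessary: when it fails, a valid band that is never
worse than the constant-width band, even just in expected area, must itself have
constant width. The construction extends to many modulation functions. This gives
a band that does no harm on any sample and, under mild conditions, is
asymptotically no larger than any band with coverage above $1-\alpha$.

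\medskip
\noindent{\it Keywords:} Admissibility; Conformal Prediction; Efficiency;
Functional data; Modulation function; Prediction band

\section{Introduction}
\label{sec:intro}

When observations are curves, the uncertainty of a prediction is usually reported
as a band. Let $\T=[0,1]$, and let $\mathcal{Y}(\T)$ be the space of continuous
real functions on $\T$ with the supremum norm $\|\cdot\|$. A \emph{band} and its
\emph{area} are
\[
B=\{y\in\mathcal{Y}(\T): a(t)\le y(t)\le b(t)\ \ \forall t\in\T\},
\qquad \Q(B)=\int_\T (b-a),
\]
with $a\le b$ continuous. A band built from $Y_1,\dots,Y_n$ is \emph{valid} if it
contains $Y_{n+1}$ with probability at least $1-\alpha$. Among valid bands, a
smaller area means greater \emph{efficiency}.

Conformal Prediction \citep{vovk2005} gives valid sets at every sample size, and
was applied to functional data by \citet{lei2015}. \citet{dfv}, hereafter DFV,
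obtained closed-form conformal bands whose width is shaped by a modulation
function. Their main efficiency result (Theorems 2 and 3 of the arXiv version)
has two steps. A modulation computed from the calibration set is never less
efficient than constant width, but carries no validity guarantee. Its counterpart
computed from the training set is valid, and inherits the efficiency bound in the
limit. Here we ask whether one band can have both properties in finite samples.

Related work falls into two groups. The first compares a learned set with an
oracle of minimum volume \citep{scott2006,gao2025,lebars2025}. These bounds
contain an estimation error, so they allow the learned set to be larger than a
simple default. The second group selects among several conformal sets.
\citet{yang2024} either lower the significance level of all candidates, assuming
i.i.d.\ data, or split the data once more. \citet{liang2024} correct the selection
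through Full Conformal Prediction; their ModSel-CP set is essentially a union of
candidate sets, and need not be a band. In each case the output can be larger than
the default. Closest to our approach is that of \citet{hegazy2025}, who, following
\citet{zrnic2023}, randomize the selection to make it stable. Their notion of
stability compares the selection with a fixed reference distribution. Applied with
the default as reference, it permits leaving the default only with a probability
bounded by the spare coverage, here less than one over the size of the calibration
set, however strong the evidence. We need stability only under the exchange of one
calibration curve, and this lets the probability grow to one.

The contributions of the article are the following, $l$ being the size of the
calibration set.
\begin{enumerate}
\item In Section \ref{sec:harm} we show that the loss caused by the modulation of
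DFV is unbounded at every sample size.
\item In Section \ref{sec:rule} we construct, for any modulation function and any
non-integer $(l+1)\alpha>1$, a valid band that is no less efficient than the
constant-width band on every sample, and that equals the modulated band when the
latter is clearly better (Theorem \ref{th:main}).
\item In Section \ref{sec:opt} we prove that its switching probabilities are
exactly optimal (Theorem \ref{th:exact}). Even if validity is required only for
i.i.d.\ data, the switching threshold cannot be reduced asymptotically by more
than a factor $\sqrt2$ (Theorem \ref{th:iid}), and the condition on $(l+1)\alpha$
cannot be dropped (Theorem \ref{th:rigid}).
\item In Section \ref{sec:many} we treat several modulation functions at once
(Theorem \ref{th:many}) and describe the large-sample behavior of the bands
(Theorem \ref{th:asym}).
\end{enumerate}
Section \ref{sec:concl} discusses limitations. All proofs are in the
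Supplementary material.

\section{The Importance of Doing No Harm}
\label{sec:harm}

Take the point predictor to be $0$. The conformal band with modulation function
$s>0$, $\int_\T s=1$, has boundaries $\pm ks$ and area $2k$, where $k$ is an order
statistic of the calibration scores $\|y_j/s\|$. DFV take $s$ proportional to the
envelope $e(t)=\max_j|y_j(t)|$ of the least extreme of the $m$ training curves.

Consider the following example. Divide $\T$ into $K$ equal intervals and let
$\varphi_i$ be the triangular bump of height $1$ on the $i$th. Let
$Y=V(\eta+\varphi_I)$, with $0<\eta<1$ and with $V$ and $I$ independent and
uniform on $[1,2]$ and $\{1,\dots,K\}$. With probability at least $1-ml/K$, no
calibration curve shares its bump with a training curve. Then $e\le2\eta$ at the
peak of each calibration curve, while $\int_\T e\ge1/(2K)$, so all modulated
scores are at least $1/(4K\eta)$. The scores for $s\equiv1$ are at most $4$. The
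ratio of the two areas is therefore at least $1/(16K\eta)$. Choosing first $K$ and
then $\eta$ makes it arbitrarily large with probability arbitrarily close to one,
whatever $m$ and $l$ are.

Milder losses occur in ordinary situations. In Table 2 of the arXiv version of
DFV, with $n=18$, this modulation increases the mean area by between $30\%$ and
$105\%$, although in two of their three scenarios it helps at larger sample sizes.
A user cannot know in advance which case applies. Reporting the smaller of the two
bands does not solve the problem, because the selection destroys validity
\citep{liang2024}.

\section{Guarded Prediction Bands}

\subsection{Split Conformal Bands}
\label{sec:split}

The data are split into a training set of size $m$ and a calibration set of size
$l$. The training set supplies, in any way, two continuous point predictors
$g,\tilde g$ and a continuous modulation function $s>0$ with $\int_\T s=1$. In DFV,
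$\tilde g=g$. Define
\begin{align*}
R(y)&=\|y-g\|, & B^0(k)&=\{y:R(y)\le k\},\\
R^s(y)&=\|(y-\tilde g)/s\|, & B^s(k)&=\{y:R^s(y)\le k\}.
\end{align*}
Both $B^0(k)$ and $B^s(k)$ are bands of area $2k$. Let $k_r$ and $k^s_r$ be the
$r$th \emph{largest} values of $R$ and $R^s$ on the calibration set. They are
set to $+\infty$ for $r\le0$ and to $-\infty$ for $r>l$. Throughout,
$1/(l+1)\le\alpha<1$ and
\[
q=\lfloor(l+1)\alpha\rfloor,\qquad \theta=(l+1)\alpha-q\in[0,1).
\]
The constant-width band and the modulated band of DFV are
\[
\C^0=B^0(k_q),\qquad \C^s=B^s(k^s_q).
\]
Each has miscoverage at most $q/(l+1)=\alpha-\theta/(l+1)$.

A \emph{procedure} is a measurable map from the calibration curves and an
independent random variable to a band. We call it \emph{safe} if its area is at
most $\Q(\C^0)$ for every calibration set and every value of that variable.

\subsection{The Lead as a Switching Statistic}
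\label{sec:rule}

Smoothed Conformal Prediction spends the spare coverage $\theta/(l+1)$ on shrinking
$\C^0$ by at most one rank. We spend it on changing the shape of the band. The
evidence in favor of modulation is measured by the \emph{lead}
\begin{equation}
\Lambda=\bigl|\{h\ge0: k^s_{q-h}<k_{q+h}\}\bigr|\in\{0,\dots,q\}.
\label{eq:lead}
\end{equation}
The inequality in \eqref{eq:lead} becomes harder to satisfy as the integer $h$
grows, so it holds exactly when $h<\Lambda$. Thus $\Lambda>h$ means that the
modulated band remains the smaller one after it has been enlarged by $h$ ranks and
the constant-width band has been shrunk by $h$ ranks. Define
\begin{equation}
\pi_0=0,\qquad
\pi_h=\min\Bigl\{1,\ \frac{\theta+q\,\pi_{h-1}}{q-h+1}\Bigr\},\qquad h=1,\dots,q.
\label{eq:pi}
\end{equation}
This sequence is nondecreasing. Let $H$ be the first $h$ with $\pi_h=1$, and put
$H=q$ if there is none. With $\tau$ uniform on $[0,1)$ and independent of the
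data, the \emph{guarded band} is
\begin{equation}
\widehat\C=
\begin{cases}
\C^s & \text{if }\Lambda>H,\\
B^s\bigl(\min\{k_{q+\Lambda-1},\,k^s_{q-\Lambda}\}\bigr)
 & \text{if }\Lambda\le H\text{ and }\tau<\pi_\Lambda,\\
\C^0 & \text{otherwise.}
\end{cases}
\label{eq:rule}
\end{equation}
Computing it requires only sorting the two lists of scores.

\begin{theorem}
\label{th:main}
Suppose that $(l+1)\alpha$ is not an integer.
\begin{enumerate}
\item If $Y_1,\dots,Y_{n+1}$ are exchangeable, then
$\PP(Y_{n+1}\in\widehat\C)\ge1-\alpha$. If moreover, almost surely, neither score
has ties among the calibration curves and $Y_{n+1}$, this probability is less than
$1-\alpha+(2H+1)/(l+1)$.
\item On every sample, $\Q(\widehat\C)\le\Q(\C^0)$.
\item On every sample, $\Q(\widehat\C)\le2k^s_{q-H}+2(k_q-k_{q+H})$, and
$\widehat\C=\C^s$ whenever $k^s_{q-H}<k_{q+H}$.
\item $H\le2+\sqrt{2q\log(q/\theta)}$. If $q\to\infty$ and $\log(1/\theta)=o(q)$,
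then $H\sim\sqrt{q\log(q/\theta^2)}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix A.1. Its idea is that a switch made at lead $h$ uses a
band that is no larger than $\C^0$ and misses about $h$ fewer curves. Since
exchanging one curve changes the lead by at most one, the coverage saved in this
way pays for a higher switching probability at the next value of the lead. The
spare coverage is needed only to start the process.

Theorem \ref{th:main} applies in particular to the modulation function of DFV. It
then combines validity with an inequality of the kind that they obtained for the
non-valid, calibration-based modulation, and it needs no convergence assumption.
If $\theta$ stays away from zero, $H$ ranks amount to a change of about
$\sqrt{\alpha\log l/l}$ in the significance level.

\begin{remark}
\label{rem:integer}
Of any two consecutive values of $l$, at least one has
$\theta\ge\min\{\alpha,1-\alpha\}$. The hypothesis can therefore be met by moving
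one curve from the training set to the calibration set. Alternatively, if
$\theta=0$, fix $\delta\in(0,1)$. Report $B^0(k_{q-1})$ with probability $\delta$,
and otherwise use \eqref{eq:rule} with $\delta$ in place of $\theta$. By the proof
of Theorem \ref{th:main}, the miscoverage is at most
$[\delta(q-1)+(1-\delta)(q+\delta)]/(l+1)\le\alpha$. On every sample the area is
at most $\Q(\C^0)$ with probability at least $1-\delta$.
\end{remark}

\begin{remark}
Randomizing a decision according to a statistic that one observation changes by at
most one is a standard device in differential privacy \citep{dwork2009}. Recursion
\eqref{eq:pi} is analogous to the optimal release probabilities of
\citet{desfontaines2022}. Here the constraint is coverage, and the admissible
growth factor $q/(q-h+1)$ increases with the lead.
\end{remark}

\begin{remark}
The proofs of Theorem \ref{th:main} and of Theorem \ref{th:many} below use only
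the lists of scores. They hold unchanged for bounded functions on a
multidimensional domain, and for any nested families of sets indexed by their size.
\end{remark}

\subsection{Optimality: the Price of Doing No Harm}
\label{sec:opt}

We now ask whether a safe procedure could switch sooner. In this section $g$,
$\tilde g$ and $s$ are fixed, as they are conditionally on the training set, and we
take $g=\tilde g=0$. Competing procedures may return any band, with a center and a
shape that depend on the calibration curves.

\begin{theorem}
\label{th:exact}
Let $\alpha<1/2$. There is a modulation function $s$, depending only on $q$, such
that every safe procedure that is valid for all exchangeable sequences has the
following properties.
\begin{enumerate}
\item For each $h=1,\dots,q$, the infimum over calibration sets with $\Lambda=h$ of
the probability of returning a band of the form $B^s(k)$ is at most $\pi_h$.
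\item If $4\le h_0<q$ and the area is at most $\Q(\C^s)$ whenever $\Lambda\ge h_0$,
then $\pi_{h_0}>1/4$. In the regime of Theorem \ref{th:main}(4), this forces
$h_0\ge(1-o(1))H$.
\end{enumerate}
\end{theorem}

The guarded band modulates with probability $\pi_h$ on every calibration set with
lead $h$, so it attains the first bound for all $h$ at once. For instance, let
$l=1000$ and $\alpha=0.1$. Then $\pi_{23}\approx0.20$, $\pi_{28}\approx0.86$ and
$H=29$. The guarded band equals $\C^s$ from lead $30$ onwards. No safe valid
procedure can promise this from lead $28$ onwards, and none can promise even to
match the area of $\C^s$ from lead $23$ onwards.

Asking for validity only under i.i.d.\ sampling changes the threshold by at most a
constant factor.

\begin{theorem}
\label{th:iid}
Fix $\alpha<1/2$ and $0<c<1/\sqrt2$. There are a modulation function $s$ and a law
$P$ with the following property. Let $l\to\infty$ with $\theta>0$ and
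$\log(1/\theta)=o(l)$. Then, for all large $l$, every safe procedure whose area is
at most $\Q(\C^s)$ whenever $\Lambda\ge cH$ has coverage less than $1-\alpha$ for
i.i.d.\ data from $P$.
\end{theorem}

Without spare coverage, no modulation at all is possible. This remains true when
validity and safety are both weakened.

\begin{theorem}
\label{th:rigid}
Suppose that $(l+1)\alpha$ is an integer. Consider a procedure that, for i.i.d.\
data from any law on $\mathcal{Y}(\T)$, is valid and has expected area at most
$\E[\Q(\C^0)]$. Then, under every law for which $\|Y\|$ has a density, its band
almost surely has constant width. If the procedure is safe, its band is almost
surely $\C^0$ under every such law.
\end{theorem}

The three proofs are in Appendix A.2. The last one proceeds order by order in a
contamination parameter, in the manner of stepwise Bayes arguments
\citep{hsuan1979}. It concerns area at one fixed level. A different notion of
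admissibility, which compares p-values and hence all levels at once, is studied by
\citet{vovk2025}.

\subsection{Improving Efficiency: Several Modulation Functions}
\label{sec:many}

Let $\theta>0$, and let the training set supply $J$ pairs $(g_j,s_j)$. Define the
bands $B^j(k)$ and the order statistics $k^j_r$ as in Section \ref{sec:split}, and
put $k^*_r=\min_{1\le j\le J}k^j_r$. Let
\[
D=\Bigl\lceil\sqrt{q\log(Jq/\theta)}\Bigr\rceil,\qquad q'=q-D,
\]
and assume $3D<q$. Each candidate is now compared both with the constant-width
band and with the best candidate:
\begin{equation}
\Lambda_j=\bigl|\bigl\{h\in\{0,\dots,D\}:
k^j_{q'-h}\le\min\{k_{q+h},\,k^*_{q'-2D+h}\}\bigr\}\bigr|.
\label{eq:leadj}
\end{equation}
Set $w_0=0$, $w_h=(\theta/J+qw_{h-1})/q'$ and $S=\sum_jw_{\Lambda_j}$. The band
$\widehat\C_J$ equals $B^j(k^j_{q'})$ with probability $w_{\Lambda_j}/\max\{1,S\}$,
and $\C^0$ with the remaining probability. The weights are a variant of the
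exponential mechanism of \citet{mcsherry2007}. They vanish on every candidate that
could do harm.

\begin{theorem}
\label{th:many}
The band $\widehat\C_J$ is valid under exchangeability, and on every sample
\[
\Q(\widehat\C_J)\le\min\bigl\{\Q(\C^0),\ 2k^*_{q-3D}+2(k_q-k_{q+D})\bigr\}.
\]
\end{theorem}

For the last result, enumerate as $B_1,B_2,\dots$ the bands whose boundaries
$a_j<b_j$ are polynomials with rational coefficients. The \emph{universal
candidates} are $g_j=(a_j+b_j)/2$ and $s_j=(b_j-a_j)/\Q(B_j)$, for $j\le J=l$.

\begin{theorem}
\label{th:asym}
Let the data be i.i.d.\ from $P$, and let $l\to\infty$ with $\alpha$ fixed,
$\theta>0$ and $\log(1/\theta)=o(l)$. Suppose that $\|g-g_\infty\|\to0$ in
probability for a fixed $g_\infty$, and that $\|Y-g_\infty\|$ has a unique
$(1-\alpha)$-quantile $\kappa$.
\begin{enumerate}
\item Suppose that, for some $\kappa'<\kappa$ and $\alpha'<\alpha$, the event
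$P(B^s(\kappa'))\ge1-\alpha'$ has probability tending to one. Then
$\PP(\widehat\C=\C^s)\to1$.
\item With the universal candidates,
$\Q(\widehat\C_J)\le\inf\{\Q(B):P(B)>1-\alpha\}+o_{\PP}(1)$, the infimum being over
all bands.
\end{enumerate}
\end{theorem}

Both theorems are proved in Appendix A.3. By the first part of Theorem
\ref{th:asym}, when a modulation brings a strict asymptotic gain, guarding it
eventually costs nothing. The second part uses a standard sieve argument
\citep[cf.][]{scott2006}. It shows that safety on every sample does not limit
asymptotic efficiency; the enumeration is not meant as a practical choice.

\section{Conclusion}
\label{sec:concl}

A valid band can adapt its width to the data without ever being less efficient than
the constant-width band, precisely when $(l+1)\alpha$ is not an integer. Under
exchangeability, recursion \eqref{eq:pi} gives the exact amount of evidence needed.

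The guarantee has costs. The guarded band is randomized at intermediate leads, and
its coverage is bounded on both sides instead of being known exactly. For very
small $q$ it rarely modulates, which Theorem \ref{th:exact} shows to be unavoidable
in the worst case. Three questions remain open. We have not closed the factor
$\sqrt2$ between Theorems \ref{th:main} and \ref{th:iid}. We do not claim that the
constants in Theorem \ref{th:many} are optimal. Finally, our lower bounds hold the
point predictor fixed, and do not cover guarantees that hold only on average over
the training set.

\section*{Supplementary material}

\subsection*{A.1 Proofs of Section \ref{sec:rule}}

Condition on the training set. The calibration curves and the new curve are still
exchangeable; call them $y_1,\dots,y_{l+1}$. A superscript $-i$ marks a quantity
computed with all these curves except $y_i$ as the calibration set. For a procedure
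$\C$ that is symmetric in the calibration curves, put
\[
\mu=\sum_{i=1}^{l+1}\PP\bigl(y_i\notin\C^{-i}\mid y_1,\dots,y_{l+1}\bigr).
\]
Its miscoverage is $\E[\mu]/(l+1)$. Validity therefore follows if
$\mu\le q+\theta$ for all $y_1,\dots,y_{l+1}$.

Let $z_r$ be the $r$th largest of $R(y_1),\dots,R(y_{l+1})$, with the same infinite
conventions as before. For all $i,i'$ and all integers $r$,
\begin{equation}
z_{r+1}\le k_r^{-i}\le z_r,\qquad\text{and hence}\qquad k^{-i}_{r+1}\le k^{-i'}_r.
\label{eq:inter}
\end{equation}
For $0\le r\le l$, it follows that at most $r$ indices satisfy $R(y_i)>k^{-i}_r$.
Exactly $r$ do if there are no ties. The same facts hold for $R^s$, whose order
statistics are written $z^s_r$.

\medskip
\noindent\textbf{Proof of Theorem \ref{th:main}.}

\textit{Parts 2 and 3.} For $\Lambda\ge1$, let
$\rho=\min\{k_{q+\Lambda-1},k^s_{q-\Lambda}\}$. Since
$k^s_{q-\Lambda+1}<k_{q+\Lambda-1}$,
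\begin{equation}
k^s_q\le k^s_{q-\Lambda+1}\le\rho\le k_q.
\label{eq:rho}
\end{equation}
As $\widehat\C=\C^0$ when $\Lambda=0$, part 2 follows. If $k^s_{q-H}<k_{q+H}$, then
$\Lambda>H$ and $\widehat\C=\C^s$, whose area is at most $2k^s_{q-H}$. Otherwise
$k_q\le k^s_{q-H}+(k_q-k_{q+H})$, and part 2 gives part 3.

\textit{Part 1.} Suppose that $k^{s,-i'}_{q-h}<k^{-i'}_{q+h}$ for some $i'$ and some
$h\ge1$. By \eqref{eq:inter}, for every $i$,
\[
k^{s,-i}_{q-h+1}\le k^{s,-i'}_{q-h}<k^{-i'}_{q+h}\le k^{-i}_{q+h-1}.
\]
Thus any two of the leads $\Lambda^{-i}$ differ by at most one. From now on let
$h=\max_i\Lambda^{-i}$, so that each $\Lambda^{-i}$ is $h-1$ or $h$. There are three
cases.

\begin{itemize}
\item If $h=0$, the constant-width band is always used. Then $\mu\le q$, with
equality if there are no ties.

\item If $h>H$, then $H<q$, so $\pi_H=1$, and every $\Lambda^{-i}$ is at least $H$.
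Each $\widehat\C^{-i}$ is then a band $B^s(k)$ with
$k^{s,-i}_q\le k\le k^{s,-i}_{q-H}$. Hence $\mu\le q$, and $\mu\ge q-H$ if there are
no ties.

\item Let $1\le h\le H$. We claim that $\rho^{-i}\ge z^s_{q-h+2}$ whenever
$\Lambda^{-i}\ge1$. If $\Lambda^{-i}=h$, this follows from \eqref{eq:rho} and
\eqref{eq:inter}. Applying \eqref{eq:inter} to an index with lead $h$ also gives
$z^s_{q-h+2}<z_{q+h-1}$. So, if $\Lambda^{-i}=h-1\ge1$,
\[
\rho^{-i}=\min\{k^{-i}_{q+h-2},k^{s,-i}_{q-h+1}\}
\ge\min\{z_{q+h-1},z^s_{q-h+2}\}=z^s_{q-h+2},
\]
which proves the claim. Consequently at most $q-h+1$ curves are missed by their
modulated band, which is used with probability at most $\pi_h$. At most $q$ curves
are missed by their constant-width band, which is used with probability at most
$1-\pi_{h-1}$. By \eqref{eq:pi},
\[
\mu\le q(1-\pi_{h-1})+(q-h+1)\pi_h\le q+\theta.
\]
For the other direction, note that $\rho^{-i}\le k^{s,-i}_{q-h}$ and that
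$q(\pi_h-\pi_{h-1})\le\theta+(h-1)\pi_h\le h$. If there are no ties, then
\[
\mu\ge q(1-\pi_h)+(q-h)\pi_{h-1}\ge q-2h.
\]
\end{itemize}
In all cases $\mu\le q+\theta$, and $\mu\ge q-2H$ without ties. Since
$q>(l+1)\alpha-1$, both bounds on the coverage follow.

\textit{Part 4.} Let $u_h$ solve \eqref{eq:pi} without the truncation at $1$. It is
increasing, and $\pi_h=\min\{1,u_h\}$. Put $\beta_h=\prod_{i=0}^{h-1}(1-i/q)$, with
$\beta_0=1$. Then $\beta_hu_h=\beta_{h-1}(u_{h-1}+\theta/q)$, so
\[
u_h=\frac{\theta}{q\,\beta_h}\sum_{i=0}^{h-1}\beta_i .
\]
Since $\beta_h\le e^{-h(h-1)/(2q)}$, we have $u_h\ge(\theta/q)e^{h(h-1)/(2q)}$ for
$1\le h\le q$. The right side is at least $1$ at
$h=1+\lceil\sqrt{2q\log(q/\theta)}\rceil$. Together with $H\le q$, this proves the
first claim.

Put $L=\log(\sqrt q/\theta)$, so that $L\to\infty$ and $L=o(q)$. For fixed $x>0$, let
$h=\lceil x\sqrt{2qL}\rceil$. Then $\sqrt q\ll h\ll q$, and
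$-\log\beta_h\sim h^2/(2q)$. The sum $\sum_{i<h}\beta_i$ is of exact order $\sqrt q$,
by the upper bound above and because $\beta_i\ge1/2$ for $i\le\sqrt q$. Therefore
\begin{equation}
\log u_h=(x^2-1+o(1))L.
\label{eq:growth}
\end{equation}
So $u_h$ crosses any fixed positive level at $h\sim\sqrt{2qL}$, and in particular
$H\sim\sqrt{2qL}$. \qed

\subsection*{A.2 Proofs of Section \ref{sec:opt}}

\noindent\textbf{Proof of Theorem \ref{th:exact}.}

We build two kinds of curves that a safe band cannot cover together. Random signs
prevent the procedure from gaining by moving the center of the band.

\textit{Step I: profiles.} Let $\varepsilon=1/(8q)$ and
$c_j=1+2\varepsilon+4\varepsilon^2j$ for $0\le j\le2q$, so that
$c_{2q}=1+3\varepsilon<2$. Choose a continuous $\psi:\T\to(0,1]$, equal to $1$ on some
interval, with
\[
\int_\T\psi=1-\varepsilon,\qquad\int_\T(1-2\psi)_+>\varepsilon-\varepsilon^2 .
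\]
A close approximation to the indicator of $[0,1-\varepsilon]$ will do. Put
$s=\psi/(1-\varepsilon)$. For $1\le j\le2q$,
\begin{gather}
1<c_j(1-\varepsilon)<c_0,\label{eq:c1}\\
\int_\T\max\{1,c_j\psi\}=c_j(1-\varepsilon)+\int_\T(1-c_j\psi)_+
>c_j-\varepsilon(c_j-1)-\varepsilon^2\ge c_{j-1}.\label{eq:c2}
\end{gather}
The \emph{profiles} are the function $0$, the \emph{flat} profile $1$, and the
\emph{tall} profiles $c_j\psi$, $1\le j\le2q$. For $0\le h\le q$, an \emph{$h$-list}
consists of $q+h-1$ distinct tall profiles, $q-h$ copies of the flat profile, and
$l-2q+1$ copies of $0$. The last number is positive because $\alpha<1/2$.

\textit{Step II: curves.} Divide $\T$ into $K$ equal cells. Let $\chi:\T\to[0,1]$ be
continuous, zero at the endpoints of the cells, and equal to $1$ on a fraction
$1-1/K$ of each cell. A profile $f$ is \emph{realized} as the curve equal to
$\pm\chi f$ on each cell, with independent fair signs. A list is realized by putting
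its profiles in uniformly random order and realizing them independently.

For large $K$, a realized tall profile has $R=c_j$ and $R^s=c_j(1-\varepsilon)$, and a
realized flat profile has $R=1$. By \eqref{eq:c1}, every realization of an $h$-list
with $h\ge1$ satisfies
\begin{equation}
k_{q+h}\le1<k^s_q\le k^s_{q-h+1}<c_0<k_{q+h-1}.
\label{eq:list}
\end{equation}
Its lead is therefore exactly $h$.

Say that a band with boundaries $a,b$ \emph{holds} $f$ if, on all but at most
$\sqrt K$ cells, $a\le-\chi f$ and $\chi f\le b$ throughout the cell. If it does not
hold $f$, at least one sign is excluded on each of more than $\sqrt K$ cells. It then
contains an independent realization of $f$ with probability at most $2^{-\sqrt K}$. If
it holds both $f$ and $f'$, its area is at least
$2\int_\T\max\{f,f'\}-4/K-8/\sqrt K$. Hence, for all large $K$:
\begin{enumerate}
\item[(a)] a band of area at most $2$ holds no tall profile, by \eqref{eq:c1};
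\item[(b)] a band of area at most $2c_{j-1}$ does not hold both $1$ and $c_j\psi$, by
\eqref{eq:c2};
\item[(c)] a band $B^s(k)$ with $k\le c_{2q}$ does not hold $1$, because $ks<1$ on the
nonempty open set $\{\psi<1/2\}$.
\end{enumerate}

\textit{Step III: part 1.} For a list $F$, let $p(F)$ be the probability that the band
computed from a realization of $F$ does not hold $1$. For $h\ge1$ let $p_h$ be the
maximum of $p(F)$ over $h$-lists, and set $p_0=0$.

Take a maximizing $h$-list, add one flat profile, and realize the result. This is an
exchangeable sequence of $l+1$ curves. Condition on which entry comes last. By
validity, the $l+1$ conditional miscoverage probabilities add up to at most
$q+\theta$.

Each of the $q-h+1$ flat entries contributes at least $p_h-2^{-\sqrt K}$. Now let the
last entry be $c_j\psi$, one of the $q$ tallest. The other entries form an
$(h-1)$-list. If $h=1$, it has $k_q=1$, and by safety and (a) the band does not hold
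$c_j\psi$. If $h\ge2$, it has $k_q\le c_{j-1}$, and by safety and (b) the band holds
$c_j\psi$ with probability at most $p_{h-1}$. In both cases the entry contributes at
least $1-p_{h-1}-2^{-\sqrt K}$.

Let $K\to\infty$ along a subsequence on which every $p_h$ converges, and keep the same
symbols for the limits. We obtain
\[
(q-h+1)p_h+q(1-p_{h-1})\le q+\theta.
\]
Since $p_h\le1$, induction gives $p_h\le\pi_h$. By safety and (c), for each large $K$
the probability of returning some $B^s(k)$, averaged over the realizations of an
$h$-list $F$, is at most $p(F)$. All these realizations have lead $h$, and part 1
follows.

\textit{Step IV: part 2.} Let $h>h_0$ and use the same exchangeable sequence. If any of
the $q+h-1$ tall entries comes last, the calibration set has lead $h-1\ge h_0$. By
\eqref{eq:list} the area is then less than $2c_0$, so (b) applies to every tall entry.
In the limit,
\[
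(q-h+1)p_h+(q+h-1)(1-p_{h-1})\le q+\theta.
\]
With $x_h=1/2-p_h$, this reads $(q-h+1)x_h\ge(q+h-1)x_{h-1}-\theta$. If
$x_{h-1}\ge1/4$, then $(h-1)x_{h-1}\ge1>\theta$, and so
\[
x_h\ge\frac{q\,x_{h-1}}{q-h+1}\ge\frac14.
\]
Thus $p_{h_0}\le1/4$ would give $x_q\ge q/4>1/2$, contradicting $p_q\ge0$. Hence
$\pi_{h_0}\ge p_{h_0}>1/4$. The asymptotic statement follows from
\eqref{eq:growth}. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{th:iid}.}

Choose $d$ with $2c^2\alpha/(1-\alpha)<d<\alpha/(1-\alpha)$. Then $d<2\alpha<1$, so
there is a modulation function $s$ with $\int_\T(s-1)_+=d$. Let $(U,V)$ be uniform on
$\{(t,v):|v|\le\max\{1,s(t)\}\}$, a region of area $2(1+d)$. Let $P$ be the law of
\[
Y(t)=V\min\{1,s(t)/s(U)\}.
\]
Then $R(Y)=|V|$ and $R^s(Y)=|V|/s(U)$. Both scores have distribution function $k/(1+d)$
for $0\le k\le1$, and $R$ has a density bounded by $1$. Since $Y(U)=V$, every band
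satisfies
\begin{equation}
P(B)\le\frac{\Q(B)}{2(1+d)}.
\label{eq:linear}
\end{equation}

Let $\kappa=(1-\alpha)(1+d)<1$, and let $\xi$ and $\xi^s$ be the indicators of
$R>\kappa$ and $R^s>\kappa$. Both have mean $\alpha$, and
\[
P(\xi\ne\xi^s)=\frac{\kappa}{1+d}\int_\T|s-1|=2d(1-\alpha).
\]
Their covariance matrix $\Sigma$ thus has eigenvalue $d(1-\alpha)$ in the direction
$(1,-1)$, and eigenvalue $(2\alpha-d)(1-\alpha)>0$ in the direction $(1,1)$.

Put $h=\lceil cH\rceil$ and $L=\log(\sqrt q/\theta)$. By Theorem \ref{th:main},
$h\sim c\sqrt{2\alpha lL}$, so $\sqrt l\ll h\ll l$ and $h/L\to\infty$. We use the
moderate deviation lower bound \citep[Theorem 3.7.1]{dembo1998}: if $W_l$ is a sum of
$l$ i.i.d.\ bounded centered vectors with invertible covariance $\Sigma$, and
$\sqrt l\ll h\ll l$, then for every open set $G$
\[
\liminf\frac{l}{h^2}\log\PP(W_l/h\in G)\ge-\frac12\inf_{x\in G}x^\top\Sigma^{-1}x .
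\]
Let $A$ be the event that $\sum\xi_i\ge q+h$ and $\sum\xi^s_i\le q-h$, the sums being
over the calibration set. Take $G=\{x_1>1+\eta,\ x_2<-1-\eta\}$ and let
$\eta\downarrow0$. Since $|q-l\alpha|\le1$, we get
\[
\PP(A)\ge e^{-(\gamma+o(1))L},\qquad\gamma=\frac{2c^2\alpha}{d(1-\alpha)}<1.
\]

Let $A'$ be the event that fewer than $h$ calibration scores $R$ lie in
$(\kappa,\kappa+h/(9l)]$. Its complement has probability at most
$\binom lh(h/(9l))^h\le(e/9)^h\le e^{-h}$. Hence also
$\PP(A\cap A')\ge e^{-(\gamma+o(1))L}$.

On $A$ we have $k^s_q\le k^s_{q-h+1}\le\kappa<k_{q+h-1}$. So $\Lambda\ge h$, and the
area is at most $2\kappa$. On $A\cap A'$ we also have $k_q>\kappa+h/(9l)$. By safety and
\eqref{eq:linear}, the coverage is at most
\[
\frac{\E[k_q]}{1+d}-\frac{h\,\PP(A\cap A')}{9l(1+d)}.
\]
Let $\Phi$ be the distribution function of $R$. It is continuous, so
$\E[\Phi(k_q)]=1-q/(l+1)$. Moreover $R\le\|s\|$ and $P(R>1)=d/(1+d)<\alpha$. By
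Hoeffding's inequality, for some $c'>0$,
\[
\frac{\E[k_q]}{1+d}\le\E[\Phi(k_q)]+\|s\|\,\PP(k_q>1)
=1-\alpha+\frac{\theta}{l+1}+O(e^{-c'l}).
\]
The last term is $o(\theta/l)$, because $\log(1/\theta)=o(l)$. On the other hand,
$h\ge\sqrt q=\theta e^L$ for large $l$, so
$h\,\PP(A\cap A')/\theta\ge e^{(1-\gamma-o(1))L}\to\infty$. The coverage is therefore
eventually less than $1-\alpha$. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{th:rigid}.}

\textit{Step I: a law under which only constant width is efficient.} Fix $M>0$. Let
$U,U'$ be uniform on $\T$ and $V$ uniform on $[0,M]$, all independent. Let $P_0$ be the
law of
\[
Y(t)=V\,\frac{|t-U'|-|t-U|}{|U-U'|}.
\]
Then $\|Y\|=V$, $Y(U)=V$ and $Y(U')=-V$. For a band $B$ with boundaries $a,b$, let
$f(v)$ be the Lebesgue measure of $\{t:a(t)\le v\le b(t)\}$. Since $0\le f\le1$,
\[
P_0(B)\le\frac1M\int_0^Mf(v)f(-v)\,dv\le\frac1{2M}\int_{-M}^Mf(v)\,dv
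\le\frac{\Q(B)}{2M}.
\]
Thus $\Delta_0(B):=\Q(B)/(2M)-P_0(B)\ge0$.

If $\Delta_0(B)=0$, then $f(v)=f(-v)\in\{0,1\}$ for almost every $v$. Suppose in addition
that $a(t)<b(t)$ for some $t$. By continuity $f>0$ on $(a(t),b(t))$, so $f(v)=f(-v)=1$
for almost every $v$ in this interval. By continuity again, every interval
$[a(t'),b(t')]$ contains both $[a(t),b(t)]$ and its reflection in $0$. The argument then
applies to every $t$, so all these intervals are equal and symmetric. We conclude that
$\Delta_0(B)=0$ only if $a\equiv b$ or $B=B^0(k)$ for some $k$.

\textit{Step II: contamination.} Let $P_1$ be any law under which $\|Y\|$ is uniform on
$[0,M]$, and put $\Delta_1(B)=\Q(B)/(2M)-P_1(B)\ge-1$. By Step I, $\Delta_0(B)=0$ implies
$\Delta_1(B)\ge0$.

Under $P_\varepsilon=(1-\varepsilon)P_0+\varepsilon P_1$ the norm is still uniform. Since
$\theta=0$, this gives $\E[k_q]=M(1-\alpha)$. For data from $P_\varepsilon$, the two
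hypotheses imply that the returned band $\C$ satisfies
\begin{equation}
\E\bigl[(1-\varepsilon)\Delta_0(\C)+\varepsilon\Delta_1(\C)\bigr]\le0.
\label{eq:mix}
\end{equation}
For $I\subseteq\{1,\dots,l\}$, let $\E_I$ denote expectation when the curves indexed by
$I$ come from $P_1$ and the others from $P_0$. The expectation in \eqref{eq:mix} is the
mixture of the $\E_I$ with weights $\varepsilon^{|I|}(1-\varepsilon)^{l-|I|}$.

Suppose that $\E_I[\Delta_0(\C)]>0$ for some $I$, and take such an $I$ of least size $j$.
For all smaller sets, $\Delta_0(\C)=0$ and hence $\Delta_1(\C)\ge0$ almost surely. The
left side of \eqref{eq:mix} is then at least
\[
\varepsilon^j(1-\varepsilon)^{l-j+1}\E_I[\Delta_0(\C)]-2^l\varepsilon^{j+1},
\]
which is positive for small $\varepsilon$. This contradicts \eqref{eq:mix}. Taking
$I=\{1,\dots,l\}$, we find that $\Delta_0(\C)=0$ almost surely under $P_1$. So $\C$ has
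constant width.

If the procedure is safe, then $P_1(\C)\le\Q(\C)/(2M)\le k_q/M$ almost surely under $P_1$.
The right side has mean $1-\alpha$, so validity forces $\Q(\C)=2k_q>0$ almost surely. By
Step I, $\C=\C^0$.

\textit{Step III: general laws.} Let $\|Y\|$ have density $\phi$ under $P$. For large $M$,
let $P^M$ be $P$ conditioned on $A_M=\{\|Y\|\le M,\ \phi(\|Y\|)\le M\}$. Under $P^M$ the
norm has a bounded density supported in $[0,M]$. Mixing $P^M$, with a small positive
weight, with a suitable law on constant functions gives a law $P_1$ as in Step II. The
almost sure conclusions for $P_1$ therefore hold for $P^M$. So they hold under $P$ on the
event that all calibration curves lie in $A_M$. The probability of this event tends to one
as $M\to\infty$. \qed

\subsection*{A.3 Proofs of Section \ref{sec:many}}

\noindent\textbf{Proof of Theorem \ref{th:many}.}

For $0\le h\le D$, the inequality in \eqref{eq:leadj} holds exactly when $h<\Lambda_j$. A
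candidate can be chosen only if $\Lambda_j\ge1$, and then
\[
k^j_{q'}\le\min\{k_q,\,k^*_{q-3D}\}.
\]
In particular the procedure is safe. Also,
\[
w_{D+1}\ge\frac{\theta}{Jq'}\Bigl(\frac q{q'}\Bigr)^D\ge\frac{\theta}{Jq}\,e^{D^2/q}\ge1.
\]
If $k^*_{q-2D}\le k_{q+D}$, an index $j$ attaining $k^*_{q-2D}$ has $\Lambda_j=D+1$. Then
$S\ge1$, some candidate is chosen, and the area is at most $2k^*_{q-3D}$. Otherwise
$k_{q+D}<k^*_{q-2D}\le k^*_{q-3D}$, and the bound follows from safety.

For validity we use the notation of Appendix A.1. The second inequality in
\eqref{eq:inter} holds for each $k^j$, and hence for $k^*$. So if the inequality in
\eqref{eq:leadj} holds at some $h\ge1$ when $y_{i'}$ is left out, it holds at $h-1$ when
any $y_i$ is left out. With $\lambda_j=\max_i\Lambda_j^{-i}$, this gives
$\Lambda_j^{-i}\ge(\lambda_j-1)_+$ for all $i$.

Put $S_0=\sum_jw_{(\lambda_j-1)_+}$. The weights are increasing, so $S^{-i}\ge S_0$. Their
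recursion gives $q'\sum_jw_{\lambda_j}\le\theta+qS_0$. The constant-width band misses at
most $q$ curves, and each candidate at most $q'$. Therefore
\[
\mu\le q(1-S_0)_++\frac{q'\sum_jw_{\lambda_j}}{\max\{1,S_0\}}
\le q(1-S_0)_++\theta+q\min\{1,S_0\}=q+\theta.
\]
\qed

\medskip
\noindent\textbf{Proof of Theorem \ref{th:asym}.}

Replacing $g$ by $g_\infty$ changes each $k_r$ by at most $\|g-g_\infty\|$. By the law of
large numbers and the uniqueness of $\kappa$, it follows that $k_r\to\kappa$ in probability
whenever $r/l\to\alpha$. The hypotheses give $H=o(l)$ and, for $J=l$, $D=o(l)$.

\textit{Part 1.} Apply Hoeffding's inequality conditionally on the training set. With
probability tending to one, fewer than $q-H$ calibration curves fall outside
$B^s(\kappa')$, and $k_{q+H}>\kappa'$. Then $k^s_{q-H}\le\kappa'<k_{q+H}$, and Theorem
\ref{th:main} gives $\widehat\C=\C^s$.

\textit{Part 2.} Let $B$ be a band with $P(B)>1-\alpha$, and let $\varepsilon>0$. By the
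Weierstrass theorem, some $B_j$ contains $B$ and has $\Q(B_j)\le\Q(B)+\varepsilon$. Note
that $B_j=B^j(\Q(B_j)/2)$, and that $j\le J$ for large $l$. With probability tending to
one, fewer than $q-3D$ calibration curves fall outside $B_j$, and then
$2k^*_{q-3D}\le\Q(B)+\varepsilon$. Since $k_q-k_{q+D}\to0$ in probability, Theorem
\ref{th:many} completes the proof. \qed

\end{document}
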